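# The Exact Query Complexity of Non-adaptive Clustering with a Faulty Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ items are split at random into two clusters, and that an oracle tells whether two items share a cluster, correctly with probability $(1+\theta)/2$. We ask how many pairs must be queried, if all are chosen in advance, to misclassify at most a fraction $\epsilon$ of the items on average. When $\theta\to0$ and $n\theta^2\to\infty$, we show that for every $\epsilon\in(0,1/2)$ the answer is $(B^*(\epsilon)+o(1))n/\theta^2$, where $B^*$ is the lower convex envelope of an explicit two-parameter family. The lower bound covers all query graphs and all estimators. It is matched in polynomial time by belief propagation on unions of biregular graphs. For $\epsilon\le0.02$, regular graphs are optimal and $B^*(\epsilon)=v/(2\,\mathbb E[\tanh(v+\sqrt vZ)])$, where $Z$ is standard normal and $\mathbb P\{Z>\sqrt v\}=\epsilon$. For $\epsilon\ge0.21$, regular graphs and uniform sampling are strictly suboptimal. The proof combines a density evolution inequality, valid on every graph, with convex duality.

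## 1 Introduction

Clustering from noisy pairwise queries models crowdsourced entity resolution and sign prediction in social networks. It has been studied in learning theory [18, 13, 22, 26], in community detection [27], and in information theory, where it is called the censored block model [1, 12, 24]. In the binary form, each of $n$ items has a hidden sign. A query about a pair returns the product of the two signs with probability $(1+\theta)/2$, and its opposite otherwise. The number of queries needed depends on the goal.

- *Exact recovery.* Order $n\log n/\theta^2$ queries are necessary and sufficient, up to an additive term polynomial in $1/\theta$ and $\log n$ [13, 22, 26]. For uniformly sampled pairs the sharp constant is known [1, 12].
- *Vanishing error.* Misclassifying only $o(n)$ items takes $\omega(n/\theta^2)$ queries, under either random or adaptive sampling [27].
- *Better than guessing.* For uniformly sampled pairs, the threshold is $n/(2\theta^2)$ queries [14, 24].

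A learner who pays for each query typically has a fixed target error $\epsilon$, and is free to choose the pairs. We ask for the smallest batch of queries that meets the target. Mazumdar and Pal [17] studied this non-adaptive problem as a form of locally encodable source coding, and gave lower bounds and querying schemes. As far as we know, neither the optimal constant nor an optimal query graph had been identified for any $\epsilon\in(0,1/2)$.

We determine both for a very noisy oracle, in the regime
$$
n\to\infty,\qquad \theta\to0,\qquad n\theta^2\to\infty. \tag{1}
$$
The last condition cannot be dropped: if $n\theta^2$ stays bounded, then even querying all pairs leaves the error bounded away from zero.

Let $Q$ be the standard normal tail function, $v_\epsilon=Q^{-1}(\epsilon)^2$, and $h(v)=\mathbb E[\tanh(v+\sqrt vZ)]$. In units of $n/\theta^2$, existing arguments place the optimal number of queries between
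$$
\max\Big\{2\big(\log2-H(\epsilon)\big),\ \frac{v_\epsilon}2\Big\}
\qquad\text{and}\qquad
\min\Big\{v_\epsilon,\ \frac{v_\epsilon}{2h(v_\epsilon)}\Big\},
$$
where $H$ is the binary entropy. The first lower bound is the rate-distortion bound, and the second comes from revealing all labels but one. The first upper bound comes from clustering a small set of anchors and comparing every other item with them, as in [18, 13]. The second is the cost of uniform sampling, which is governed by the same fixed point equation as the symmetric block model [21, 8, 15].

We show that the optimal constant is the lower convex envelope of the error and cost pairs of biregular graphs. It equals $v_\epsilon/(2h(v_\epsilon))$ for small $\epsilon$. It is strictly smaller than $v_\epsilon$ for every $\epsilon$, so comparing with anchors is never optimal. It is strictly smaller than both upper bounds once $\epsilon\ge0.21$.

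The main difficulty is that the query graph is arbitrary. It may have many short cycles and very uneven degrees, so the problem does not reduce to one on a tree. We build on several earlier techniques.

- Gaussian density evolution and the concavity of $h$ were used by Mossel and Xu [21] to find the optimal error in block models. Concavity was proved independently by Deshpande, Abbe and Montanari [8]. We need it in both bounds.
- Revealing a few random labels decorrelates the posterior. This is due to Montanari [20] and to Raghavendra and Tan [23].
- Our analysis of belief propagation on graphs with cycles counts non-backtracking walks, as Bayati, Lelarge and Montanari [3] and Hachem [11] do for polynomial iterations.
- Optimizing degree distributions by linear programming is standard in coding theory [16]. There the optimization is over an ensemble of random graphs with a fixed decoder.

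Finally, we compare with results in which the graph is given. Exact errors are known for complete graphs [8, 15], complete bipartite graphs [19], and models with finitely many blocks [4]. These give no lower bound for other designs. On general graphs, information percolation [2, 25] bounds the correlation between two labels, but it does not give the exact error. Globerson et al. [10] find the order of the optimal error on grids at low noise. El Alaoui and Montanari [9] prove that local algorithms with side information are optimal on amenable graphs, without a formula for the error.

## 2 Model and Main Results

The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $\{\pm1\}$. Given $\sigma$, the answers $Y_{ij}=Y_{ji}\in\{\pm1\}$ are independent over pairs and have means $\theta\sigma_i\sigma_j$. As in [18], repeating a query returns the same answer. A *design* is therefore a simple graph $G=([n],E)$, and the learner observes $(Y_{ij})_{ij\in E}$. The bias $\theta$ is known.

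**Definition 2.1.** The error of an estimate $\hat\sigma$ is
$$
\operatorname{err}(\hat\sigma,\sigma)=\min_{\kappa\in\{\pm1\}}\frac1n\sum_{i=1}^n\mathbf 1\{\hat\sigma_i\ne\kappa\sigma_i\}.
$$
Let $p^*(G)$ be the smallest expected error of any estimator based on the design $G$. The *non-adaptive query complexity* is
$$
N(n,\theta,\epsilon)=\min\{|E(G)|:\ p^*(G)\le\epsilon\}.
$$

### 2.1 The Design and the Algorithm

Most queries go to a *main graph* $G_0$. A small share, controlled by a parameter $\gamma>0$, is used to break the symmetry between the two signs. Write $\partial i$ for the neighbors of $i$ in $G_0$. Given local fields $L_i$, belief propagation (BP) starts from $R^0_{i\to j}=0$ and computes
$$
R^{s+1}_{i\to j}=L_i+\sum_{k\in\partial i\setminus\{j\}}\operatorname{atanh}\big(\theta Y_{ik}\tanh R^s_{k\to i}\big). \tag{2}
$$
The belief $R_i^{s+1}$ is the same expression, summed over all of $\partial i$.

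> **Algorithm 1** (Belief propagation with anchors)
>
> 1. Input: $\gamma>0$, $t\ge1$, a set $U\subset[n]$ of size $m=\lceil(n\theta^2)^{1/3}/\theta^2\rceil$, a set of anchors $A\subset U$ of size $\lceil\gamma/\theta^2\rceil$, and a graph $G_0$ on $[n]\setminus U$.
> 2. In one batch, query all pairs inside $U$, all pairs between $A$ and $[n]\setminus U$, and all edges of $G_0$.
> 3. List $U$ in uniformly random order. Compute a top eigenvector of $(Y_{jk})_{j,k\in U}$, with zero diagonal, and let $\tau\in\{\pm1\}^U$ be its sign vector.
> 4. For $i\notin U$, set $L_i=\operatorname{atanh}(\theta)\sum_{k\in A}Y_{ik}\tau_k$, and compute $R_i^t$ by (2).
> 5. Return $\hat\sigma_i=\operatorname{sign}(R_i^t)$ for $i\notin U$, and $\hat\sigma_i=\tau_i$ for $i\in U$.

Under (1) we have $m=o(n)$ and $m^2=o(n/\theta^2)$. The algorithm therefore makes
$$
|E(G_0)|+(\gamma+o(1))\,n/\theta^2 \tag{3}
$$
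queries. After the eigenvector is computed, each iteration takes time linear in the number of queries.

### 2.2 Main Results

Let $\psi(v)=Q(\sqrt v)$. For $v,w>0$ define
$$
\rho(v,w)=\frac{wh(w)}{vh(v)+wh(w)},\qquad
B(v,w)=\frac{vw}{vh(v)+wh(w)},\qquad
\mathcal E(v,w)=\rho\,\psi(v)+(1-\rho)\,\psi(w).
$$
These describe a biregular graph with degrees $v/(\theta^2h(w))$ and $w/(\theta^2h(v))$. Its first side holds a fraction $\rho$ of the items, and it uses $B/\theta^2$ queries per item. The two sides will reach signal-to-noise ratios $v$ and $w$. Set
$$
B^*(\epsilon)=\inf\Big\{\sum_k\pi_kB(v_k,w_k):\ \sum_k\pi_k\,\mathcal E(v_k,w_k)\le\epsilon\Big\}, \tag{4}
$$
where the infimum is over finitely many pairs $(v_k,w_k)$ and probability vectors $\pi$. For fixed pairs this is a linear program with two constraints besides $\pi\ge0$, so two pairs always suffice.

**Theorem 2.2.** *Fix $\epsilon\in(0,1/2)$. In the regime (1),*
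$$
\lim\ \frac{\theta^2}{n}\,N(n,\theta,\epsilon)=B^*(\epsilon).
$$
*The lower bound also holds for the expected number of queries of randomized designs. For every $B>B^*(\epsilon)$ and all large $n$, Algorithm 1 attains expected error at most $\epsilon$ with at most $Bn/\theta^2$ queries. Here $\gamma$ and $t$ depend only on $\epsilon$ and $B$, and $G_0$ is a disjoint union of complete bipartite graphs of at most two shapes and $o(n)$ isolated vertices.*

The next theorem evaluates (4). Let
$$
B_{\rm reg}(\epsilon)=B(v_\epsilon,v_\epsilon)=\frac{v_\epsilon}{2h(v_\epsilon)}.
$$

**Theorem 2.3.**

1. *For all $\epsilon\in(0,1/2)$, we have $v_\epsilon/2\le B^*(\epsilon)<v_\epsilon$. Moreover, $B^*(\epsilon)/v_\epsilon\to1$ as $\epsilon\to1/2$.*
2. *If $\epsilon\le Q(2)=0.0227\ldots$, then $B^*(\epsilon)=B_{\rm reg}(\epsilon)$.*
3. *If $\epsilon\ge Q(\sqrt{\log2})=0.202\ldots$, then $B^*(\epsilon)<B_{\rm reg}(\epsilon)$.*

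For example, an error of 1% costs about $2.8\,n/\theta^2$ queries, against $5.4\,n/\theta^2$ for comparison with anchors.

Call a sequence of designs *nearly regular* if $\sum_i|d_i-\bar d|=o(n/\theta^2)$, where $d_i$ are the degrees and $\bar d$ is their mean. For a uniformly random set of $O(n/\theta^2)$ pairs, this sum has expectation $O(n/\theta)$, so the design is nearly regular with high probability. For such designs the cost is $B_{\rm reg}$, however the edges are arranged.

**Theorem 2.4.** *Assume (1), fix $\epsilon\in(0,1/2)$, and let $G_n$ be nearly regular with $\theta^2|E(G_n)|/n\to B<\infty$. If $\limsup p^*(G_n)\le\epsilon$, then $B\ge B_{\rm reg}(\epsilon)$. Conversely, suppose $B\ge B_{\rm reg}(\epsilon)$ and fix $\gamma>0$. Then Algorithm 1, run with a suitable constant $t$ and a subgraph of $G_n$ as its main graph, has expected error at most $\epsilon+o(1)$.*

Uniform sampling, supplemented by an arbitrarily small share of anchor queries, is thus optimal for small errors. As $\epsilon\to1/2$ it loses an unbounded factor, since $B_{\rm reg}\ge1/2$ while $B^*\to0$.

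### 2.3 Proof Ideas

- For the lower bound, a genie reveals a vanishing fraction of the labels. On any graph, this makes the labels of the neighbors of an item nearly independent under the posterior. Each item of moderate degree then has a signal-to-noise ratio $v_i$. Up to small errors, its error probability is at least $\psi(v_i)$, and $v_i\le\theta^2\sum_{j\sim i}h(v_j)$.
- We multiply the inequality at $i$ by a weight $\phi(v_i)$ and sum over $i$. Each edge is charged $\theta^2[\phi(v_i)h(v_j)+\phi(v_j)h(v_i)]$. This charge involves only the two endpoints, which is why biregular graphs are extremal.
- For the upper bound, we show that a BP belief has asymptotically the law it would have on a tree. By concavity of $h$, density evolution then reaches the target from any positive amount of anchor information.

### 2.4 Open Problems

Our results concern two clusters of equal expected size and a vanishing bias. The problem remains open for fixed $\theta$, for adaptive queries, and for more clusters, where the analogue of $h$ need not be concave. We also expect a single critical error between $0.02$ and $0.21$ at which regular designs stop being optimal, but we have not proved this.

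### 2.5 Notation and Organization of the Paper

Let $H_v=v+\sqrt vZ$ with $Z\sim\mathcal N(0,1)$. Logarithms are natural, $x_+=\max\{x,0\}$, and $\theta\le1/2$ throughout. A function is *smooth* if it and each of its derivatives is bounded. The letter $C$ and the $O(\cdot)$ notation hide constants that may depend on the fixed parameters $K,\gamma,t$ and on a test function. They never depend on $n$, $\theta$ or the graph.

Section 3 proves the lower bound. Section 4 analyzes Algorithm 1 and proves the three theorems. Auxiliary lemmas are proved in Appendix A.

## 3 Inference on an Arbitrary Query Graph

Consider a uniform sign $\sigma$ observed through $\sqrt v\,\sigma+Z$. Given $\sigma=+1$, its posterior mean is $\tanh H_v$. The optimal error probability is therefore
$$
\psi(v)=\tfrac12-\tfrac12\,\mathbb E|\tanh H_v|.
$$
The function $\psi$ is convex, because $\psi'(v)=-\mathrm e^{-v/2}/(2\sqrt{2\pi v})$ is increasing. The next lemma collects what we need about $h$. Its concavity is from [21, 8].

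**Lemma 3.1.** *We have $h(v)=\mathbb E[\tanh^2H_v]$. The function $h$ is increasing, concave and $1$-Lipschitz on $[0,\infty)$, with $h(0)=0$. For $v>0$,*
$$
\mathrm e^{-v}\le1-h(v)\le\sqrt{\frac{\pi}{2v}}\,\mathrm e^{-v/2},\qquad
h'(v)\le\sqrt{\frac{\pi}{8v}}\,\mathrm e^{-v/2}.
$$

### 3.1 A Density Evolution Inequality

**Definition 3.2.** The genie draws $s$ uniformly from $[0,\theta]$ and reveals each label independently with probability $s$. Let $\mathcal G$ be the $\sigma$-field generated by $s$, the revealed items with their labels, and the answers on $G$. Let $p_i$ be the optimal error probability for $\sigma_i$ given $\mathcal G$, and let $q_i=\mathbb E\big[\mathbb E[\sigma_i\mid\mathcal G]^2\big]$.

The revealed labels are enough to fix the global sign.

**Lemma 3.3.** *For every design $G$, we have $\frac1n\sum_ip_i\le p^*(G)+2/\sqrt{n\theta}$.*

*Proof.* Let $\hat\sigma$ be an estimator based on the answers, and let $a=\frac1n\sum_i\hat\sigma_i\sigma_i$. Then $\operatorname{err}(\hat\sigma,\sigma)=(1-|a|)/2$. Put $\hat a=\frac1{ns}\sum_{i\text{ revealed}}\hat\sigma_i\sigma_i$. Given $(s,\sigma,\hat\sigma)$, it has mean $a$ and variance at most $1/(ns)$. The estimator $\operatorname{sign}(\hat a)\hat\sigma$ misclassifies a fraction at most $\operatorname{err}(\hat\sigma,\sigma)+|\hat a-a|$. Finally, $\mathbb E|\hat a-a|\le\mathbb E[(ns)^{-1/2}]=2/\sqrt{n\theta}$. ∎

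Fix $K\ge1$. Call an item *light* if its degree is at most $K/\theta^2$, and *heavy* otherwise. The next lemma makes no assumption on the rest of the graph.

**Lemma 3.4.** *There is $\delta=O(\theta^{1/8})$ such that, for every design $G$ and every light item $i$, some $v_i\in[0,K]$ satisfies*
$$
v_i\le\theta^2\sum_{j:\,ij\in E}q_j,\qquad q_i\le h(v_i)+\delta,\qquad p_i\ge\psi(v_i)-\delta.
$$

### 3.2 Duality

A *certificate* is a triple $(\phi,c,\lambda)$, with $\phi:[0,\infty)\to[0,\infty)$, $c\in\mathbb R$ and $\lambda\ge0$, such that for all $v,w\ge0$,
$$
\phi(v)h(w)+\phi(w)h(v)\le1,\qquad v\phi(v)\ge c-\lambda\psi(v). \tag{5}
$$
Letting $w\to\infty$ shows that $\phi\le1$.

**Lemma 3.5.** *The function $B^*$ is continuous on $(0,\infty)$, and $B^*(\epsilon)$ is the maximum of $c-\lambda\epsilon$ over all certificates.*

*Proof.* We use the identities $\rho v=Bh(w)$ and $(1-\rho)w=Bh(v)$, where $\rho$ and $B$ are evaluated at $(v,w)$. For any certificate,
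$$
B(v,w)\ge B(v,w)\big[\phi(v)h(w)+\phi(w)h(v)\big]=\rho v\phi(v)+(1-\rho)w\phi(w)\ge c-\lambda\mathcal E(v,w).
$$
Taking mixtures gives $B^*(\epsilon)\ge c-\lambda\epsilon$.

By (4), $B^*$ is finite, convex and non-increasing on $(0,\infty)$. It is therefore continuous, and at $\epsilon$ it has a supporting line $x\mapsto c-\lambda x$ with $\lambda\ge0$. Hence $B(v,w)\ge B^*(\mathcal E(v,w))\ge c-\lambda\mathcal E(v,w)$. Put $\phi_0(v)=(c-\lambda\psi(v))/v$ and divide by $B(v,w)$ to get
$$
\phi_0(v)h(w)+\phi_0(w)h(v)\le1\qquad(v,w>0).
$$
Letting $w\to\infty$ gives $\phi_0\le1$. Letting $v\to0$ in that bound gives $c\le\lambda\psi(0)$.

Define $\phi=(\phi_0)_+$ on $(0,\infty)$ and $\phi(0)=0$. The second inequality in (5) is then clear. The first follows from the last display when $\phi(v)$ and $\phi(w)$ are both positive, and from $\phi\le1$ otherwise. ∎

**Lemma 3.6.** *Let $(\phi,c,\lambda)$ be a certificate with $c\ge0$, and let $\delta$ be as in Lemma 3.4. Every design satisfies*
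$$
\Big(1+2\delta+\frac{2c}K\Big)\frac{\theta^2|E|}{n}\ \ge\ c-\lambda\Big(p^*(G)+\delta+\frac2{\sqrt{n\theta}}\Big).
$$

*Proof.* Put $\phi_i=\phi(v_i)$ for light items and $\phi_i=0$ for heavy ones. Every edge satisfies $\phi_iq_j+\phi_jq_i\le1+2\delta$. If both endpoints are light, this follows from Lemma 3.4 and (5). Otherwise it follows from $\phi\le1$. Therefore
$$
\sum_{i\text{ light}}\big(c-\lambda(p_i+\delta)\big)\le\sum_{i\text{ light}}v_i\phi_i\le\theta^2\sum_{ij\in E}(\phi_iq_j+\phi_jq_i)\le(1+2\delta)\theta^2|E|.
$$
There are at most $2\theta^2|E|/K$ heavy items, and each has $c-\lambda(p_i+\delta)\le c$. Add these terms, divide by $n$, and apply Lemma 3.3. ∎

## 4 Gaussian Density Evolution and Optimal Designs

We first note that almost all anchors are labeled correctly.

**Lemma 4.1.** *There is a sign $\kappa$, determined by $\sigma$ and by Step 3 of Algorithm 1, such that the fraction $\eta$ of anchors with $\tau_k\ne\kappa\sigma_k$ satisfies $\mathbb E\eta\to0$ under (1).*

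Our main graphs have many short cycles. The next lemma shows that density evolution holds nonetheless.

**Lemma 4.2.** *Fix $K,\gamma>0$ and $t\ge1$, and let $G_0$ have maximum degree at most $K/\theta^2$. Define*
$$
v_i^0=0,\qquad v_i^{s+1}=\gamma+\theta^2\sum_{j\in\partial i}h(v_j^s). \tag{6}
$$
*Under (1), the output of Algorithm 1 satisfies $\mathbb P\{\hat\sigma_i\ne\kappa\sigma_i\}=\psi(v_i^t)+o(1)$, uniformly over $G_0$ and $i\notin U$.*

On a biregular graph, (6) is a recursion in two variables.

**Lemma 4.3.** *Let $v,w>0$, $D\ge v/h(w)$ and $D'\ge w/h(v)$. Starting from $x_0=y_0=0$, set $x_{s+1}=\gamma+Dh(y_s)$ and $y_{s+1}=\gamma+D'h(x_s)$. If $t\ge\max\{v,w\}/\gamma$, then $x_t\ge v$ and $y_t\ge w$.*

*Proof.* Let $a_s=\min\{1,s\gamma/\max\{v,w\}\}$. We show by induction that $x_s\ge a_sv$ and $y_s\ge a_sw$. Concavity and $h(0)=0$ give $h(a_sw)\ge a_sh(w)$. Hence $x_{s+1}\ge\gamma+a_sv\ge a_{s+1}v$. The same argument applies to $y_{s+1}$. ∎

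*Proof of Theorem 2.2.* By Lemma 3.5 there is a certificate with $c-\lambda\epsilon=B^*(\epsilon)$, and it has $c\ge0$. Lemma 3.6 gives
$$
\liminf\frac{\theta^2}nN(n,\theta,\epsilon)\ge\frac{B^*(\epsilon)}{1+2c/K}.
$$
Letting $K\to\infty$ proves the lower bound. The inequality in Lemma 3.6 is linear in $|E|$ and $p^*(G)$, so it can also be averaged over a random design.

For the upper bound, fix $\gamma\in(0,\epsilon)$. Choose a mixture $(\pi_k,v_k,w_k)_{k=1,2}$ in (4) with error at most $\epsilon-\gamma$ and cost at most $B^*(\epsilon-\gamma)+\gamma$. Put
$$
d_k=\Big\lceil\frac{v_k}{\theta^2h(w_k)}\Big\rceil,\qquad d_k'=\Big\lceil\frac{w_k}{\theta^2h(v_k)}\Big\rceil.
$$
A block of shape $k$ is a complete bipartite graph with $d_k'$ items on its first side and $d_k$ on its second. Blocks have $O(\theta^{-2})=o(n)$ items. We can therefore form $G_0$ by covering $(\pi_k+o(1))n$ items with disjoint blocks of shape $k$, for $k=1,2$.

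By the definitions of $\rho$ and $B$,
$$
\frac{d_k'}{d_k+d_k'}\to\rho(v_k,w_k),\qquad\frac{\theta^2d_kd_k'}{d_k+d_k'}\to B(v_k,w_k).
$$
Take $t\ge\max_k\max\{v_k,w_k\}/\gamma$. By Lemma 4.3, in a block of shape $k$ we have $v_i^t\ge v_k$ on the first side and $v_i^t\ge w_k$ on the second. Lemma 4.2 bounds the expected error by $\epsilon-\gamma+o(1)$. By (3), the number of queries is at most $(B^*(\epsilon-\gamma)+2\gamma+o(1))n/\theta^2$. Since $B^*$ is continuous and $\gamma$ is arbitrary, the theorem follows. ∎

### 4.1 Regular Designs

*Proof of Theorem 2.3.* **Part 1.** Let $w>v_\epsilon$. Then $\mathcal E(v_\epsilon,w)\le\epsilon$, and
$$
B(v_\epsilon,w)=\frac{v_\epsilon}{h(w)+v_\epsilon h(v_\epsilon)/w}.
$$
Since $1-h(w)=o(1/w)$, this is less than $v_\epsilon$ for large $w$.

For the lower bounds, put $u(v)=v_\epsilon+(\epsilon-\psi(v))/|\psi'(v_\epsilon)|$. Convexity of $\psi$ gives $u(v)\le v$. Hence $\phi\equiv1/2$ and $c-\lambda\psi=u/2$ form a certificate, and $B^*(\epsilon)\ge v_\epsilon/2$.

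We also have $u\le u_0:=v_\epsilon+1/(2|\psi'(v_\epsilon)|)$, and $u_0\to0$ as $\epsilon\to1/2$. Suppose $u_0\le1$, and let $\phi_1(v)=u(v)_+/v\le1$, with $\phi_1(0)=0$. Consider $\phi_1(v)h(w)+\phi_1(w)h(v)$ for $v\le w$.

- If $v\le\sqrt{u_0}$, it is at most $1+\sqrt{u_0}$, because $h(v)\le v$.
- Otherwise both values of $\phi_1$ are at most $\sqrt{u_0}$, so it is at most $2\sqrt{u_0}\le1+\sqrt{u_0}$.

Dividing $\phi_1$ and $u$ by $1+\sqrt{u_0}$ therefore gives a certificate. Hence $B^*(\epsilon)\ge v_\epsilon/(1+\sqrt{u_0})$.

**Part 2.** The bound $B^*\le B_{\rm reg}$ is immediate from (4). We construct a matching certificate. Here $v_\epsilon\ge4$, so $h_0:=h(v_\epsilon)>0.9$ by Lemma 3.1. Define
$$
r(v)=\sqrt{2h_0^2-h(v)^2},\qquad\phi(v)=\frac{r(v)}{2h_0^2}.
$$
The Cauchy–Schwarz inequality gives $r(v)h(w)+h(v)r(w)\le2h_0^2$, which is the first condition in (5). Also $v_\epsilon\phi(v_\epsilon)=B_{\rm reg}(\epsilon)$. It remains to find $\lambda\ge0$ such that $v\phi(v)+\lambda\psi(v)$ is minimized at $v_\epsilon$. We can then take $c$ to be the minimum value.

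Let $T(v)=vr(v)$ and $J(v)=\sqrt v\,\mathrm e^{v/2}T'(v)$. With $\lambda=\sqrt{2\pi}\,J(v_\epsilon)/h_0^2$, the derivative of $v\phi+\lambda\psi$ has the sign of $J(v)-J(v_\epsilon)$. Since $v_\epsilon\ge4$, it suffices to prove two claims: $J$ is increasing on $[3,\infty)$, and $J(4)$ is positive and exceeds every value of $J$ on $(0,3]$.

From $rr'=-hh'$ and $h''\le0$ we get
$$
T'=r-\frac{vhh'}r,\qquad T''\ge-\frac{2hh'}r-\frac{2vh_0^2(h')^2}{r^3}.
$$
The sign of $J'$ is that of
$$
rT'+\frac{2v}{v+1}\,rT''\ \ge\ r^2-\frac{v(v+5)}{v+1}\,hh'-\frac{4v^2(h')^2}{v+1}\cdot\frac{h_0^2}{r^2}.
$$
We have $r^2\ge2h_0^2-1\ge0.62$ and $h_0^2/r^2\le h_0^2/(2h_0^2-1)\le1.31$. For $v\ge3$, Lemma 3.1 bounds the two subtracted terms by
$$
2\sqrt{\pi v/8}\;\mathrm e^{-v/2}\le0.49\qquad\text{and}\qquad1.31\cdot\frac\pi2\,\mathrm e^{-v}\le0.11.
$$
Hence $J'>0$ on $[3,\infty)$.

For $v\le3$ we have $T'\le r\le\sqrt2h_0$, so $J(v)\le\sqrt6\,\mathrm e^{3/2}h_0<11h_0$. On the other hand, $h(4)\le h_0\le r(4)$ and $4h'(4)<0.17$. Thus
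$$
J(4)\ge2\mathrm e^2(h_0-0.17)\ge14.7\cdot0.81\,h_0>11h_0.
$$
This proves both claims.

**Part 3.** Here $v_\epsilon\le\log2$, so $h(v_\epsilon)\le1-\mathrm e^{-v_\epsilon}\le1/2$. By Part 1, $B_{\rm reg}(\epsilon)\ge v_\epsilon>B^*(\epsilon)$. ∎

*Proof of Theorem 2.4.* Take $K=4B+1$. Since $\theta^2\bar d\to2B$, every heavy item satisfies $d_i-\bar d\ge d_i/2$ for large $n$. So there are $o(n)$ heavy items, and their total degree is $o(n/\theta^2)$.

For the first claim, take $v_i$ from Lemma 3.4, set $v_i=0$ for heavy items, and let $\bar v\in[0,K]$ be the average of the $v_i$. Lemmas 3.3 and 3.4, Jensen's inequality and near regularity give
$$
\psi(\bar v)\le\epsilon+o(1),\qquad\bar v\le\frac{\theta^2}n\sum_jd_jq_j\le2Bh(\bar v)+o(1).
$$
Any limit point $v$ of $\bar v$ therefore satisfies $v\ge v_\epsilon$ and $2B\ge v/h(v)$. The ratio $v/h(v)$ is non-decreasing by concavity, so $B\ge B_{\rm reg}(\epsilon)$.

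For the second claim, form $G_0$ by deleting $U$ and all edges at heavy items. This removes $o(n/\theta^2)$ edges, so the degrees in $G_0$ satisfy $\sum_i|\theta^2d_i-2B|=o(n)$. Let $x_0=0$ and $x_{s+1}=\gamma+2Bh(x_s)$. Since $h$ is $1$-Lipschitz and at most $1$, (6) gives
$$
\sum_i|v_i^{s+1}-x_{s+1}|\le o(n)+K\sum_i|v_i^s-x_s|.
$$
Hence $\sum_i|v_i^t-x_t|=o(n)$ for each fixed $t$. Lemma 4.3 gives $x_t\ge v_\epsilon$ when $t\ge v_\epsilon/\gamma$. Since $\psi$ is Lipschitz on $[\gamma,\infty)$, Lemma 4.2 completes the proof. ∎

## A Additional Proofs

### A.1 Proof of Lemma 3.1

Let $X=\sqrt vZ$. A change of measure gives $\mathbb E g(H_v)=\mathrm e^{-v/2}\,\mathbb E[\mathrm e^Xg(X)]$. Note also that $\mathrm e^x(1-\tanh x)=\operatorname{sech}x$. Since $\operatorname{sech}x\tanh x$ is odd, it follows that $\mathbb E[\tanh H_v-\tanh^2H_v]=0$.

For smooth $g$, Gaussian integration by parts gives
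$$
\frac{\mathrm d}{\mathrm dv}\mathbb Eg(H_v)=\mathbb E\big[g'(H_v)+\tfrac12g''(H_v)\big]. \tag{7}
$$
For $g=\tanh$ we have $g'+g''/2=(1-\tanh)\operatorname{sech}^2$. Therefore
$$
1-h(v)=\mathrm e^{-v/2}\,\mathbb E[\operatorname{sech}X],\qquad h'(v)=\mathrm e^{-v/2}\,\mathbb E[\operatorname{sech}^3X].
$$
The second expression lies in $(0,1]$ and decreases in $v$. So $h$ is increasing, concave and $1$-Lipschitz.

The density of $X$ is at most $(2\pi v)^{-1/2}$, while $\int\operatorname{sech}=\pi$ and $\int\operatorname{sech}^3=\pi/2$. This gives the two upper bounds. Finally, $\mathbb E[\operatorname{sech}X]\ge\mathbb E[\mathrm e^{-X^2/2}]\ge\mathrm e^{-v/2}$ by Jensen's inequality. ∎

### A.2 A Gaussian Approximation

The following is Lindeberg's replacement argument; see, e.g., [5].

**Lemma A.1.** *Let $\xi_1,\dots,\xi_d$ be independent with $|\xi_j|\le2\theta$. Let $a_j\in[0,1]$ and $v=\theta^2\sum_ja_j$. If the first three derivatives of $g$ are bounded by $M$, then for an absolute constant $C$,*
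$$
\Big|\mathbb Eg\Big(\sum_j\xi_j\Big)-\mathbb Eg(H_v)\Big|\le CM\sum_j\Big(|\mathbb E\xi_j-\theta^2a_j|+|\mathbb E\xi_j^2-\theta^2a_j|+\theta^3\Big).
$$

*Proof.* Replace the $\xi_j$, one at a time, by independent $\zeta_j\sim\mathcal N(\theta^2a_j,\theta^2a_j)$. The sum of the $\zeta_j$ has the law of $H_v$. At step $j$, expand $g$ to second order around the sum of the other terms. The first two moments of $\zeta_j$ are $\theta^2a_j+O(\theta^4)$, and both $\xi_j$ and $\zeta_j$ have third absolute moment $O(\theta^3)$. So step $j$ contributes at most the $j$-th term of the bound. ∎

### A.3 Proof of Lemma 3.4

Fix a light item $i$, with neighborhood $\partial i$ in $G$ and degree $d\le K/\theta^2$. Let $\mathcal F\subset\mathcal G$ be generated by $s$, the genie's output on all items other than $i$, and the answers on edges not containing $i$. Given $\mathcal F$, the label $\sigma_i$ is uniform and independent of the other labels. Write $\langle\cdot\rangle=\mathbb E[\cdot\mid\mathcal F]$, and for $j,k\ne i$ define
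$$
\mu_j=\langle\sigma_j\rangle,\qquad\Gamma_{jk}=\langle\sigma_j\sigma_k\rangle-\mu_j\mu_k,\qquad S=\theta^2\sum_{j\in\partial i}\mu_j^2,\qquad v_i=\mathbb ES.
$$
Then $v_i\in[0,K]$. Since $\mathcal F\subset\mathcal G$, we have $\mathbb E\mu_j^2\le q_j$, which is the first inequality of the lemma.

**Step 1: the covariances are small.** This is the argument of [20, 23]. Differentiating in the revealing probability gives
$$
\frac{\mathrm d}{\mathrm ds}\mathbb E[\mu_j^2\mid s]=\sum_{k\ne i}\Big(\mathbb E[\mu_j^2\mid s,\,k\text{ revealed}]-\mathbb E[\mu_j^2\mid s,\,k\text{ hidden}]\Big).
$$
Suppose $k$ is hidden. Conditioning in addition on the binary variable $\sigma_k$ raises the conditional mean of $\mu_j^2$ by $\Gamma_{jk}^2/\Gamma_{kk}\ge\Gamma_{jk}^2$, where $0/0=0$. If $k$ is revealed, then $\Gamma_{jk}=0$. So the $k$-th term is at least $\mathbb E[\Gamma_{jk}^2\mid s]$.

Integrating over $s\in[0,\theta]$ yields $\sum_k\mathbb E\Gamma_{jk}^2\le1/\theta$. Put $\Lambda=\theta^4\sum_{j,k\in\partial i}|\Gamma_{jk}|$. By the Cauchy–Schwarz inequality,
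$$
\mathbb E\Lambda\le\theta^4d\sqrt{d/\theta}\le K^{3/2}\theta^{1/2}. \tag{8}
$$

**Step 2: the answers at $i$ are nearly independent.** Condition on $\mathcal F$ and on $\sigma_i=x$. Let $\ell_x$ be the density of $(Y_{ij})_{j\in\partial i}$ with respect to the uniform law on $\{\pm1\}^{\partial i}$. We compare it with a product density $\bar\ell_x$:
$$
\ell_x(y)=\Big\langle\prod_j(1+\theta xy_j\sigma_j)\Big\rangle,\qquad\bar\ell_x(y)=\prod_j(1+\theta xy_j\mu_j).
$$
Let $\sigma'$ be a copy of $\sigma$ that is independent of it given $\mathcal F$, and let $\Pi(a)=\prod_j(1+\theta^2a_j)$. With vectors multiplied entrywise, averaging over uniform $y$ gives
$$
\|\ell_x-\bar\ell_x\|_2^2=\big\langle\Pi(\sigma\sigma')-\Pi(\mu^2)\big\rangle-2\big\langle\Pi(\sigma\mu)-\Pi(\mu^2)\big\rangle.
$$
Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, all $a,b\in[-1,1]^{\partial i}$ satisfy
$$
|\Pi(a)-\Pi(b)|\le\mathrm e^K\Big(\Big|\theta^2\sum_j(a_j-b_j)\Big|+2K\theta^2\Big).
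$$
Moreover,
$$
\Big\langle\Big(\theta^2\sum_j(\sigma_j\sigma_j'-\mu_j^2)\Big)^2\Big\rangle=\theta^4\sum_{j,k}\big(\langle\sigma_j\sigma_k\rangle^2-\mu_j^2\mu_k^2\big)\le2\Lambda,
\qquad
\Big\langle\Big(\theta^2\sum_j(\sigma_j-\mu_j)\mu_j\Big)^2\Big\rangle\le\Lambda.
$$
Thus $\|\ell_x-\bar\ell_x\|_2^2\le C(\sqrt\Lambda+\theta^2)$. By (8) and Jensen's inequality, the expected total variation distance between the two laws is $O(\theta^{1/8})$.

The optimal error probability and the minimum mean squared error are both infima of expected losses bounded by $4$. Replacing $\ell_\pm$ by $\bar\ell_\pm$ therefore changes each of them by $O(\theta^{1/8})$. Ignoring the event that $i$ itself is revealed changes each by at most $\theta$. Recall that the minimum mean squared error given $\mathcal G$ is $1-q_i$.

**Step 3: the product experiment is nearly Gaussian.** Under $\bar\ell_\pm$, the posterior mean of $\sigma_i$ is $\tanh(\sum_j\xi_j)$, where $\xi_j=Y_{ij}\operatorname{atanh}(\theta\mu_j)$. Its absolute value has the same law for both values of $\sigma_i$. Under $\bar\ell_+$, the $\xi_j$ are independent, and their first two moments are $\theta^2\mu_j^2+O(\theta^4)$.

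Apply Lemma A.1, conditionally on $\mathcal F$, to $g=\tanh^2$ and to $g=(\tanh^2+\theta^{2/3})^{1/2}$. The second function is within $\theta^{1/3}$ of $|\tanh|$, and its first three derivatives are $O(\theta^{-2/3})$. Together with Step 2, this gives
$$
q_i=\mathbb Eh(S)+O(\theta^{1/8}),\qquad p_i=\mathbb E\psi(S)+O(\theta^{1/8}).
$$
Since $h$ is concave and $\psi$ is convex, $\mathbb Eh(S)\le h(v_i)$ and $\mathbb E\psi(S)\ge\psi(v_i)$. In particular, no concentration of $S$ is needed. ∎

### A.4 Proof of Lemma 4.1

Write the matrix in Step 3 as $\theta(\sigma_U\sigma_U^\top-I)+W$. Given $\sigma$, the symmetric matrix $W$ has independent centered entries bounded by $2$ on and above its diagonal. Hence $\mathbb E\|W\|\le C\sqrt m$ [6, Section 4.4].

Let $u$ be the computed unit eigenvector, and let $\kappa$ be the sign of $u^\top\sigma_U$. Comparing the quadratic form at $u$ and at $\sigma_U/\sqrt m$ gives
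$$
1-\frac{(u^\top\sigma_U)^2}m\le\frac{2\|W\|}{\theta m}.
$$
The fraction of $k\in U$ with $\tau_k\ne\kappa\sigma_k$ is at most
$$
\big\|u-\kappa\sigma_U/\sqrt m\big\|^2\le2\big(1-(u^\top\sigma_U)^2/m\big).
$$
Its expectation is therefore $O(1/(\theta\sqrt m))=o(1)$. Because $U$ is listed in random order, all its items are mislabeled with the same probability. The same bound thus holds for the fraction within $A$. ∎

### A.5 Proof of Lemma 4.2

Condition on $\sigma$ and on everything used in Step 3. Multiply each message and belief of $i$ by $\kappa\sigma_i$, each $Y_{ij}$ by $\sigma_i\sigma_j$, and each $\tau_k$ by $\kappa\sigma_k$. The recursion (2) is unchanged. After this transformation, the answers used by BP are independent signs with mean $\theta$, and $\tau_k=1$ for all but a fraction $\eta$ of the anchors. We show that every smooth $g$ satisfies
$$
\big|\mathbb Eg(R_i^t)-\mathbb Eg(H_{v_i^t})\big|\le C(\theta+\eta). \tag{9}
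$$
This suffices. Indeed, $v_i^t\ge\gamma$, so the density of $H_{v_i^t}$ is uniformly bounded. We may then approximate the indicator of a half-line from above and below by smooth functions, and apply Lemma 4.1.

**The computation tree.** We unroll the recursion as in [7]. The *nodes* of the tree are the non-backtracking walks from $i$ of length at most $t$. They follow edges of $G_0$, except that the last step may go to an anchor. The children of a node are its one-step extensions. Each node has at most $\Delta=(K+\gamma+1)/\theta^2$ children, and these have distinct last edges.

Give each non-root node $\alpha$ an input $y_\alpha\in[-1,1]$. Let $f(x)=\theta^{-1}\operatorname{atanh}(\theta\tanh x)$, which is smooth uniformly in $\theta\le1/2$. Define
$$
R_\alpha=\sum_{\beta\text{ child of }\alpha}\theta y_\beta F_\beta,\qquad
F_\beta=\begin{cases}\tau_k\operatorname{atanh}(\theta)/\theta&\text{if }\beta\text{ ends at an anchor }k,\\ f(R_\beta)&\text{otherwise.}\end{cases}
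$$
Let $\Phi(y)=g(R_{\rm root})$. Call $y_\alpha$ *shared* if it equals the answer on the last edge of $\alpha$, and *private* if it is a fresh independent sign with mean $\theta$. When all inputs are shared, $R_{\rm root}=R_i^t$.

Suppose instead that all inputs are private. We claim that if $\alpha$ has length $t-s$ and ends at $j\notin U$, then
$$
|\mathbb Eg(R_\alpha)-\mathbb Eg(H_{v_j^s})|\le C(\theta+\eta)\qquad\text{for every smooth }g.
$$
For $s=0$ both variables vanish. For $s\ge1$, the terms of $R_\alpha$ are independent and bounded by $2\theta$.

- The term of a child ending at $k\notin U$ has first and second moments $\theta^2h(v_k^{s-1})+O(\theta^2(\theta+\eta))$. This follows from Lemma 3.1 and the induction hypothesis for $\tanh$ and $\tanh^2$.
- The term of an anchor $k$ has mean $\theta^2\tau_k+O(\theta^4)$ and second moment $\theta^2+O(\theta^4)$.

Lemma A.1 now gives the claim with $v_j^s+O(\theta^2)$ in place of $v_j^s$. The difference comes from the omitted parent and the rounding of $|A|$, and it is negligible by (7).

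To prove (9), it remains to show that
$$
\big|\mathbb E\Phi(\text{all shared})-\mathbb E\Phi(\text{all private})\big|\le C\theta^2. \tag{10}
$$

**Discrete derivatives.** Let $(\omega_x)$ list all shared and private variables. They are independent signs with mean $\theta$. For a function $F$ of these variables, let $D_xF$ be half the difference of its restrictions to $\omega_x=1$ and $\omega_x=-1$, and let $M_xF$ be half their sum. For a set $I$ of indices, $D_I$ and $M_I$ denote the compositions.

Call a family of functions *tame* if for all integers $a\ge0$ and $p\ge1$ there is a constant $C_{a,p}$ such that
$$
\|D_IF\|_p\le C_{a,p}\,\theta^{a}\qquad\text{whenever }|I|=a,
$$
for every member $F$, uniformly in $\theta$ and the graph.

**Lemma A.2.**

1. *Sums and products of boundedly many tame functions are tame. A smooth function of a tame function is tame.*
2. *If $F$ is tame and $|I|$ is bounded, then $|\mathbb E[F\prod_{x\in I}\omega_x]|\le C\theta^{|I|}$.*
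3. *If $F_1,\dots,F_d$ belong to a tame family, $d\le\Delta$, and $x_1,\dots,x_d$ are distinct, then $\sum_k\theta\omega_{x_k}F_k$ is tame.*

*Proof.* Each value of $\omega_x$ has probability at least $1/4$. So fixing one variable multiplies an $L^p$ norm by at most $4$.

*Part 1.* Sums are immediate. For products, apply Hölder's inequality to the Leibniz rule
$$
D_I(FF')=\sum_{J\subset I}(M_{I\setminus J}D_JF)(M_JD_{I\setminus J}F').
$$
For compositions, let $\tilde F(z)$ be the multilinear extension of $F$ in the coordinates $I$. Then $D_Ig(F)$ is the average of the mixed derivative $\partial_Ig(\tilde F(z))$ over $z\in[-1,1]^I$. By the chain rule, this derivative is a sum, over partitions of $I$, of a bounded factor times $\prod_J\partial_J\tilde F(z)$, where $J$ runs over the parts. Each $\partial_J\tilde F(z)$ is a convex combination of restrictions of $D_JF$. Hölder's inequality again gives the bound.

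*Part 2.* Iterate the identity $\mathbb E[\omega_xF]=\theta\,\mathbb EF+(1-\theta^2)\,\mathbb ED_xF$.

*Part 3.* Fix $I$. At most $|I|$ indices have $x_k\in I$. For these,
$$
D_I(\theta\omega_{x_k}F_k)=\theta M_{x_k}D_{I\setminus\{x_k\}}F_k,
$$
which has norm $O(\theta^{|I|})$. The other indices contribute $\theta^{|I|}\sum_k\theta\omega_{x_k}F_k'$, where the functions $F_k'=\theta^{-|I|}D_IF_k$ are tame.

Expand the $p$-th moment of this last sum, for even $p$. Consider a $p$-tuple with $b$ distinct indices, of which $b'$ occur an odd number of times. By Parts 1 and 2 it contributes $O(\theta^{p+b'})$. Each distinct index adds at least $2$ to $p+b'$, so $p+b'\ge2b$. There are $O(\Delta^b)=O(\theta^{-2b})$ such tuples. The moment is therefore bounded. ∎

Call an assignment of inputs *admissible* if each input is shared, private or a constant in $[-1,1]$, and all nodes with constant inputs have the same last edge. Then each node has at most one child with a constant input, and its other children carry distinct variables. By Lemma A.2 and induction from the leaves, the $R_\alpha$ form a tame family, over all nodes and all admissible assignments.

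**Making the inputs private.** Switch the inputs from shared to private one at a time. Consider the step at a node $\alpha$ with last edge $e$. Let $\mathcal B$ be the set of other nodes with last edge $e$ whose inputs are still shared. Write $\Phi(z,z')$ for the value of $\Phi$ when $y_\alpha=z$ and $y_\beta=z'$ for all $\beta\in\mathcal B$. This function is independent of the shared variable $\omega$ of $e$ and of the new private variable $\omega'$.

On $\{\pm1\}^2$, write $\Phi=c_0+c_1z+c_2z'+c_3zz'$. Since $\omega$ and $\omega'$ are independent with mean $\theta$,
$$
\mathbb E[\Phi(\omega,\omega)-\Phi(\omega',\omega)]=(1-\theta^2)\,\mathbb Ec_3=\frac{1-\theta^2}4\int_{[-1,1]^2}\sum_{\beta\in\mathcal B}\mathbb E[\partial_\alpha\partial_\beta\Phi]\,\mathrm dz\,\mathrm dz',
$$
where $\partial_\alpha=\partial/\partial y_\alpha$. The left side of (10) is therefore at most
$$
\sum_{(\alpha,\beta)}\sup\big|\mathbb E[\partial_\alpha\partial_\beta\Phi]\big|. \tag{11}
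$$
The sum is over pairs of distinct nodes with the same last edge. The supremum is over admissible assignments in which $y_\alpha$ and $y_\beta$ are constants.

**The size of one term.** Let $\mathsf H$ be the subgraph traced by the walks $\alpha$ and $\beta$, and let $b\le2t$ be its number of edges. We claim that
$$
\big|\mathbb E[\partial_\alpha\partial_\beta\Phi]\big|\le C\theta^{2b}. \tag{12}
$$
If $\nu$ is a strict ancestor of $\alpha$, then
$$
\partial_\alpha R_\nu=\theta F_\alpha\prod_{\nu'\text{ strictly between }\nu\text{ and }\alpha}\theta y_{\nu'}f'(R_{\nu'}),
$$
and otherwise $\partial_\alpha R_\nu=0$. Apply the product rule to $\partial_\alpha\Phi=g'(R_{\rm root})\,\partial_\alpha R_{\rm root}$. It follows that $\partial_\alpha\partial_\beta\Phi$ is a sum of at most $t+2$ terms of the form
$$
\theta^2F\prod_{\nu\in\mathcal P\setminus\{\alpha,\beta\}}(\theta y_\nu)^{n_\nu},\qquad n_\nu\in\{1,2\}.
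$$
Here $\mathcal P$ is the set of non-root nodes on the paths to $\alpha$ and $\beta$. The factor $F$ is a product of bounded constants and smooth functions of the $R_\nu$, so it is tame.

The leading $\theta^2$ accounts for the common last edge. For any other edge $e'$ of $\mathsf H$, add up $n_\nu$ over the nodes of $\mathcal P$ with last edge $e'$.

- If the total is at least $2$, then $e'$ supplies a factor $\theta^2$ directly.
- If the total is $1$, then $e'$ supplies one factor $\theta$ and one random sign, which occurs nowhere else in the product of inputs.

Cancel squared signs and apply Part 2 of Lemma A.2 to the remaining ones. Each edge of the second kind gains another factor $\theta$. This proves (12).

**The number of terms.** In a tree, a non-backtracking walk from $i$ is determined by its last edge. Since $\alpha\ne\beta$ have the same last edge, the connected graph $\mathsf H$ contains a cycle. It therefore has at most $b-1$ vertices other than $i$.

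Describe the two walks step by step. A step to a new vertex has at most $\Delta$ choices, and a step to a vertex already seen has at most $2t+1$. So at most $C\Delta^{b-1}$ pairs give a graph with $b$ edges. By (12), the sum (11) is at most
$$
\sum_{b=1}^{2t}C\Delta^{b-1}\theta^{2b}=O(\theta^2).
$$
This proves (10), and with it the lemma. ∎
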